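# When Depth Beats Width: An Order-Polynomial Law for Sliding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed collection of attention heads and MLP units can form one wide block or be spread over many narrow ones. Experiments show that either choice can train better, and no theory has explained which. We determine how training time depends on this choice when hidden units greatly outnumber residual coordinates and the target requires several units to act together. For arbitrary smooth channels, the rescaled training time converges to the first singularity of a power series in which depth enters only through *order polynomials*. Under a positivity condition, this gives a sign rule: splitting a block slows circuits that run from heads to MLP units and speeds up circuits built from the other connections. Both effects can be arbitrarily large within one architecture. On a parity of $m+1$ neighboring tokens, $L$ stages are slower than one by a factor $\Theta(\sqrt{\min(L,m)})$. On a $k$-hop copy, $k^2$ stages are exponentially faster than the $k$ stages that suffice to represent it. For every centered table on pairs of tokens, one block is best, by the exact factor $2L\sin\frac{\pi}{4L+2}$.

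## 1 Introduction

### 1.1 Motivation and prior work

A parameter budget can be spent on depth or on width. Most theorems about this choice favor depth. Deep networks represent functions that shallow ones cannot approximate efficiently (Eldan & Shamir, 2016; Telgarsky, 2016; Safran, 2026), and layerwise algorithms can exploit this (Daniely, 2026; Ren et al., 2026). These results do not rank two shapes that both represent the target and are trained by the same end-to-end rule.

Scaling limits make such a comparison well posed. They identify parameterizations in which features keep moving as depth grows (Yang et al., 2024; Dey et al., 2025), and they show that the total number of hidden units matters more than the number per layer (Chizat, 2025; Chaintron et al., 2026a,b). However, a bound on the distance to a limit does not say whether a finite depth performs better or worse than that limit.

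Zhou & Bordelon (2026) isolate the question through *sliding*, which regroups the same units into a different number of stages. In their Tiny Shakespeare experiment a single stage trains best. In their GPT-2 experiment it trains worst. They leave open when depth should beat width.

Our answer builds on several earlier ideas. Residual networks expand into sums over paths (Veit et al., 2016; Dherin & Munn, 2025) and, for nonlinear blocks, over rooted trees (Butcher, 1963). The alternation of attention and MLP is an operator splitting (Lu et al., 2019), and reordering the sublayers affects performance (Press et al., 2020). Escape from a saddle of order $k$ at scale $\epsilon$ typically takes time $\epsilon^{2-k}$ (Saxe et al., 2014; Jacot et al., 2021; Ben Arous et al., 2021; Rawal & DeWeese, 2026). That exponent is familiar. Our subject is the constant in front of it, which is where sliding acts.

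### 1.2 Our perspective and main findings

In a Transformer, sliding does more than add or remove composition. Each stage applies attention and then an MLP. With one stage, every MLP unit reads every head. With $L$ stages, the fraction of ordered pairs of units that are connected is

$$
\frac{L+1}{2L}\quad\text{for head}\to\text{MLP},\qquad\qquad
\frac{L-1}{2L}\quad\text{for head}\to\text{head},\ \ \text{MLP}\to\text{head},\ \ \text{MLP}\to\text{MLP}.
$$

Depth therefore trades one kind of connection for three others. The outcome depends on which connections the task needs.

We show that a count of this kind governs the whole nonlinear escape from initialization (Theoretical Result 1). When all contributions have the same sign, the count determines whether splitting helps (Theoretical Results 2 and 3). We then solve three families of tasks in one architecture (Theoretical Results 4 and 5).

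| Task | Smallest useful circuit | Effect of using $L$ stages |
|---|---|---|
| Centered table on token pairs | one head feeds an MLP unit | slower than one stage by $2L\sin\frac{\pi}{4L+2}$ |
| Parity of $m+1$ tokens | $m$ heads feed an MLP unit | slower than one stage by $\Theta(\sqrt{\min(L,m)})$ |
| Copy across $k$ windows | chain of $k$ heads | time $\propto\big[\binom Lk L^{-k}\big]^{-1/2}$, up to polynomial factors |

To our knowledge, the second row is the first proof that merging layers, with the same units and learning rates, can accelerate end-to-end training by an unbounded factor.

The results concern full-batch gradient flow on the mean margin. Except for Theoretical Result 3, they are asymptotic in the ratio of hidden units to residual width. Section 3.3 separates what is proved from what is suggested about the experiments.

## 2 Sliding and the time to learn

We use the parameterization of Zhou & Bordelon (2026), with the residual stream divided by $\sqrt N$. An input $x\in\mathbb R^{d\times S}$ has $S$ tokens, and a residual state is $h\in\mathbb R^{N\times S}$. There are $K$ heads (type $\mathrm A$) and $K$ MLP units (type $\mathrm M$). A unit of type $\kappa$ has weights $\vartheta=(U,V)$, with $U\in\mathbb R^{p_\kappa\times N}$ and $V\in\mathbb R^{N\times q_\kappa}$, and computes

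$$
v_\kappa(\vartheta;h)=V\,\psi_\kappa\big(U\,\mathcal N(h)\big).
$$

The channel $\psi_\kappa:\mathbb R^{p_\kappa\times S}\to\mathbb R^{q_\kappa\times S}$ is fixed and smooth, and all its derivatives have polynomial growth. The map $\mathcal N$ is either the identity or tokenwise RMSNorm with a positive stabilizer. This includes masked softmax heads with rotary positions, and GELU units.

For a divisor $L$ of $K$, place $K/L$ units of each type in each stage. Starting from $h^0=Ex$, stage $\ell$ performs

$$
h\leftarrow h+\mathcal V_{\mathrm A\ell}(h),\qquad h\leftarrow h+\mathcal V_{\mathrm M\ell}(h),\qquad
\mathcal V_{\kappa\ell}=\frac1K\sum_{a\text{ in sublayer }(\kappa,\ell)}v_\kappa(\vartheta_a;\cdot).
$$

The output is $f(x)=w^{\mathsf T}h_S$, read from the last token of the final state. Initially the entries of all $\vartheta_a$ are independent standard Gaussians, and $[E\ \ w]$ has orthonormal columns. Put

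$$
\alpha=N/K,\qquad \epsilon=\sqrt\alpha .
$$

Sliding changes $L$ while keeping $N$ and $K$ fixed.

A task is a finite training set with labels $|y|\le1$. We write $\langle\cdot\rangle$ for its average. All weights are trained on the mean margin $F=\langle yf\rangle$, with the feature-learning rates

$$
\dot\vartheta_a=K\nabla_{\vartheta_a}F,\qquad \dot E=\nabla_EF,\qquad \dot w=\nabla_wF. \tag{1}
$$

Let $T_L(\delta)$ be the first time at which $F\ge\delta$, and let $T_L=T_L(1)$. The dynamics (1) coincide with gradient flow on the hinge loss until some example reaches margin one.

A **circuit** is a rooted tree whose nodes have types $\mathrm A$ or $\mathrm M$. Attach a unit to each node. A node with field $v$ and child values $c_1,\dots,c_r$ has value $D^rv(h^0)[c_1,\dots,c_r]$. The circuit's *correlation* is $\langle y\,w^{\mathsf T}c_S\rangle$, where $c$ is the value of the root. The empty circuit has value $h^0$.

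A circuit is *active* if its correlation is nonzero for some $N,E,w$ and some units. The **order** $k$ of a task is the smallest size of an active circuit, and the active circuits of that size are *minimal*.

An edge is **weak** if its child is a head and its parent is an MLP unit. All other edges are **strict**. A labeling of the nodes by stages is *valid* if

$$
\text{child}\le\text{parent on weak edges},\qquad \text{child}<\text{parent on strict edges}.
$$

Training couples several copies of the minimal circuits. A **diagram** $\Gamma\in\mathcal D_n$ is a list of $n+1$ minimal circuits together with a type-preserving perfect matching of all their nodes. Give each matched pair an independent uniform label in $\{1,\dots,L\}$, and set

$$
\omega_\Gamma(L)=\mathbb P(\text{all } n+1 \text{ circuits are validly labeled}).
$$

Up to a power of $L$, this is an order polynomial in the sense of Stanley (1972).

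**Theoretical Result 1 (The sliding law).** *Let the task have order $k\ge3$. There are real coefficients $c(\Gamma)$, independent of $L$, such that for every $L$ the series*

$$
\mu_L(t)=\sum_{n\ge0}\frac{t^n}{n!}\sum_{\Gamma\in\mathcal D_n}c(\Gamma)\,\omega_\Gamma(L) \tag{2}
$$

*has a positive radius of convergence. Let $\tau_L\in(0,\infty]$ be its first singularity on the positive real axis. Then $\tau_L<\infty$ unless $\mu_L\equiv0$, and*

$$
\alpha^{k/2-1}\,T_L\longrightarrow\tau_L\qquad\text{as }K\to\infty\text{ and then }N\to\infty. \tag{3}
$$

*The same limit holds for the first time at which some example reaches margin one.*

Precisely, (3) means that $\lim_N\liminf_K\mathbb P(\alpha^{k/2-1}T_L\in O)=1$ for every neighborhood $O$ of $\tau_L$ in $(0,\infty]$. The function $\mu_L$ is the limiting rescaled margin. The coefficients contain all the information about the data and the channels, and the probabilities $\omega_\Gamma(L)$ contain all the information about depth. Appendices A and B give the proof.

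The comparison between depths is sharp. If $\tau_L<\tau_{L'}$, then at a rescaled time between them the first network has reached mean margin one, while all outputs of the second still tend to zero.

Call a task **cooperative** if its functions $\mu_L$ can be written as in (2) with all $c(\Gamma)\ge0$. This plays the role of the ferromagnetic condition in the inequalities of Griffiths (1967).

**Theoretical Result 2 (Sign rule).** *For a cooperative task of order $k\ge3$, $\tau_L$ is the radius of convergence of (2). Suppose that $L$ divides $L'$.*

1. *If all edges of the minimal circuits are weak, then $\tau_L\le\tau_{L'}$. In particular, one block is optimal.*
2. *If all these edges are strict, then $\tau_L\ge\tau_{L'}$.*

In a *parallel* stage, heads and MLP units read the same state. Both results hold for parallel stages, with every edge declared strict. For this architecture there is also a version without limits.

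**Theoretical Result 3 (Parallel stages at finite size).** *Use parallel stages, $\mathcal N=\mathrm{Id}$, and polynomial channels with nonnegative coefficients. Let $E$ and $w$ initially have nonnegative entries, and suppose that $\langle y\,q(x)\rangle\ge0$ for every monomial $q$. Fix any $N$, $K$, positive step size, and number of discrete gradient steps for (1). Then splitting the stages cannot decrease the expected final margin.*

In these settings, a shallow network can win only because attention precedes the MLP within a stage. Appendix C proves both comparisons.

## 3 Which tasks favor which shape?

Throughout this section we use the **window network**. It has $\mathcal N=\mathrm{Id}$, scalar units, and

$$
\psi_{\mathrm A}(z)_s=z_{s-1}+\dots+z_{s-m},\qquad \psi_{\mathrm M}(z)_s=\phi(z_s),
$$

with $z_s=0$ for $s\le0$. Heads have a fixed causal pattern and trainable projections. The sequence is long enough to contain the tokens used by each target. Proofs are in Appendix D.

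### 3.1 When is one block best?

One block is best for the following targets, which combine nearby tokens nonlinearly.

**Theoretical Result 4 (Local interactions favor width).**

**(a)** *Let $m\ge2$, let $x$ be uniform on $\{\pm1\}^S$, and let $y=x_Sx_{S-1}\cdots x_{S-m}$. Suppose that $\phi^{(m)}$ is not an even function. The task is cooperative of order $m+1$, every $\tau_L$ is finite, and*

$$
\Big(\frac1L\sum_{\ell=1}^L(\ell/L)^m\Big)^{-1/2}\ \le\ \frac{\tau_L}{\tau_1}\ \le\ \sqrt{\min\{L,\,3(m+1)\}}. \tag{4}
$$

**(b)** *Let the tokens be independent, uniform one-hot vectors. Let $y=Y(x_{S-1},x_S)$, where $Y$ is any nonzero table with zero row and column sums. Suppose that $\phi$ is not affine. For every fixed $m\ge1$, $N\ge d+1$ and $u\in(0,2)$,*

$$
\frac{T_L(\epsilon^u)}{T_1(\epsilon^u)}\longrightarrow 2L\sin\frac{\pi}{4L+2}\qquad\text{in probability as }K\to\infty. \tag{5}
$$

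The hypothesis in (a) holds for GELU when $m$ is odd and for $\tanh$ when $m$ is even. The left side of (4) exceeds one for every $L\ge2$, and it is at least $\sqrt{\min(L,m+1)/2}$. At fixed $L$, both sides tend to $\sqrt L$ as $m\to\infty$.

Part (b) has no sign condition on the table. Its factor increases strictly with $L$, from $1$ through $1.236$ at $L=2$ and $1.389$ at $L=4$ toward $\pi/2$.

### 3.2 When does depth keep helping?

Moving a token across $k$ windows requires $k$ stages. That number is far from the fastest choice.

**Theoretical Result 5 (Relays favor depth).** *Let $k\ge3$, let $x$ be uniform on $\{\pm1\}^S$, and let $y=x_{S-km}$. The task is cooperative of order $k$. If $L<k$, then $\tau_L=\infty$. If $L\ge k$, then splitting never increases $\tau_L$, and*

$$
\frac1{16k^5}\ \le\ \tau_L\sqrt{\binom Lk L^{-k}}\ \le\ 3\sqrt L. \tag{6}
$$

*In particular, $\tau_k/\tau_{k^2}\ge \exp(k/2)/(120k^7)$, whereas $\tau_{k^2}/\tau_L\le68k^6$ for every $L$.*

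Additional depth thus gives an exponential gain after the target has become representable. By $L=k^2$, at most a polynomial gain remains.

### 3.3 What does this suggest about the sliding experiments?

At one Tiny Shakespeare budget, Zhou & Bordelon (2026) report training losses $0.426$, $0.595$, $0.690$ and $0.724$ for $1,2,4,16$ stages. Their GPT-2 losses are $3.588$, $3.219$, $3.120$ and $3.050$ for $1,2,4,24$ stages.

Our results suggest that the first task is dominated by local lookups, in which heads feed MLP units, and that the second relies more on the other connections. This interpretation is a conjecture. Those runs use Adam or AdamW, cross-entropy and finite $\alpha$, which our theorems do not cover.

The conjecture has a direct test: making the two sublayers parallel should remove the one-block advantage. For the parity task this is a theorem. With parallel stages, the proof of Theoretical Result 4(a) still gives cooperativity, but now $\tau_1=\infty$ and splitting never hurts.

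## 4 Conclusion

In the regime studied here, the effect of sliding on training time reduces to counting the placements of the circuits that a task needs. The count explains why merging layers can help, identifies the architectural feature responsible, and shows that useful depth can greatly exceed the depth needed for representation.

Several cases remain open. We do not treat fixed positive $\alpha$ beyond Theoretical Result 3, minibatch noise, adaptive optimizers, or tasks correlated with a single unit. The last case may be common when softmax heads see the whole context. For tasks of order at least three with mixed edges or signed coefficients, (2) determines $\tau_L$, but we have no general rule for its monotonicity.

## A From the network to a circuit flow

In this appendix $N$ and $L$ are fixed, and constants may depend on them and on the task.

### A.1 The finite-dimensional flow

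The *jet* of a unit is the list

$$
\mathsf j_\kappa(\vartheta)=\big(D^rv_\kappa(\vartheta;E(0)x)\big)_{0\le r<k,\ x\text{ in the training set}}.
$$

Let $\mathsf J_\kappa$ be the span of all such jets. For standard Gaussian $\vartheta$, define

$$
\Sigma^0_\kappa=\mathbb E[\mathsf j_\kappa\otimes\mathsf j_\kappa],\qquad
\Sigma_\kappa=\mathbb E\sum_i\partial_{\vartheta_i}\mathsf j_\kappa\otimes\partial_{\vartheta_i}\mathsf j_\kappa .
$$

The jet is odd in $V$, so it has mean zero. The Gaussian law has full support, so $\Sigma^0_\kappa$ is nondegenerate on $\mathsf J_\kappa$. The Gaussian Poincaré inequality gives $\Sigma^0_\kappa\preceq\Sigma_\kappa$.

Give $\mathsf J_\kappa$ the Euclidean norm in which $\Sigma_\kappa$ is the identity. For $J=(J_{\kappa\ell})$, put $\|J\|^2=L^{-1}\sum_{\kappa,\ell}|J_{\kappa\ell}|^2$.

At the initial endpoints, the correlation of a circuit $\mathcal C$ of size $k$ is a multilinear function $\mathrm{corr}_{\mathcal C}$ of the jets at its nodes. Define

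$$
P_L(J)=\sum_{\mathcal C\text{ minimal}}\frac{L^{-k}}{|\mathrm{Aut}\,\mathcal C|}\sum_{\lambda\text{ valid}}\mathrm{corr}_{\mathcal C}\big((J_{\kappa(i)\lambda(i)})_{i\in\mathcal C}\big).
$$

This polynomial is homogeneous of degree $k$. The **circuit flow** is

$$
\dot J=\nabla P_L(J),\qquad J_{\kappa\ell}(0)\sim\mathcal N\big(0,\tfrac LN\Sigma^0_\kappa\big)\ \text{independently}. \tag{7}
$$

In coordinates, $\dot J_{\kappa\ell}=L\Sigma_\kappa\,\partial_{\kappa\ell}P_L$. Write $\mu_{L,N}(t)=P_L(J(t))$, let $s(t)$ be the arc length of the trajectory, and let $\tau_{L,N}$ be its lifespan. By Cauchy–Schwarz,

$$
\|J(t)-J(0)\|^2\le s(t)^2\le t\,\big(\mu_{L,N}(t)-\mu_{L,N}(0)\big). \tag{8}
$$

A finite lifespan therefore forces $\mu_{L,N}\to\infty$.

**Proposition A.** *Let $K\to\infty$.*

1. *If $k\ge3$, then $\epsilon^{k-2}T_L$ converges in distribution to $\tau_{L,N}$ in $(0,\infty]$. The same holds for the first time at which an example reaches margin one.*
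2. *If $k=2$ and the Hessian of $P_L$ has largest eigenvalue $\sigma>0$, then $T_L(\epsilon^u)/\log(1/\epsilon)\to(1-u/2)/\sigma$ in probability for each $u\in(0,2)$.*

### A.2 Proof of Proposition A

**Step 1: expansion in the sublayer fields.** Fix a closed ball containing all points $E(0)x$ in its interior, and let $\|\cdot\|_*$ be the $C^{k+1}$ norm on this ball. Regard $F$ as a function of $(\mathcal V,E,w)$.

Expand each sublayer around $Ex$. The part of degree $r$ in $\mathcal V$ is the sum, over circuits of size $r$ and their valid labelings, of the correlation divided by the number of automorphisms. This is Butcher's expansion. Validity expresses exactly that a parent reads only earlier sublayers.

By multilinearity, the term of an inactive circuit vanishes for all network weights. We may therefore subtract all inactive terms with at most $k$ nodes without changing (1). Let $\Lambda$ be the differential in $\mathcal V$ of what remains, viewed as a functional on $C^{k+1}$. A unit in sublayer $(\kappa,\ell)$ then moves according to

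$$
\dot\vartheta_a=\nabla_\vartheta\,\Lambda_{\kappa\ell}\big[v_\kappa(\vartheta_a;\cdot)\big].
$$

Let $Z_{\kappa\ell}$ be the average of the jets in that sublayer. If $\|\mathcal V\|_*+|E-E(0)|+|w-w(0)|=O(\varrho)$ with $\varrho$ small, Taylor's theorem gives

$$
F=P_L(Z)+O(\varrho^{k+1}),\qquad \Lambda=dP_L(Z)+O(\varrho^k),\qquad |\dot E|+|\dot w|=O(\varrho^k). \tag{9}
$$

Here $dP_L$ is composed with the linear map $\mathcal V\mapsto Z$.

**Step 2: a closed approximate equation.** The units are initially independent and centered. Hence:

- $Z(0)/\epsilon$ converges in law to $J(0)$, by the central limit theorem;
- $\|\mathcal V(0)\|_*/\epsilon$ is tight, by a second-moment bound in a Sobolev norm;
- empirical averages of polynomially bounded functions of the units converge;
- $\max_a|\vartheta_a(0)|\le\log K$ with probability tending to one.

Using Skorokhod's representation along subsequences, we treat these as almost-sure statements. Define

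$$
\varrho(t)=\|\mathcal V(0)\|_*+\int_0^t\big(\|\Lambda\|+|\dot E|+|\dot w|\big).
$$

Polynomial growth gives $|\dot\vartheta_a|\le C\|\Lambda\|(1+|\vartheta_a|)^p$ for some $p$. Fix $b>0$. While $\varrho\le\epsilon^{b/2}$, every unit has moved by at most $C\varrho(\log K)^p=o(1)$.

On this interval, empirical moments stay bounded and $\|\mathcal V\|_*\le C\varrho$. The empirical version of $\Sigma_\kappa$ in each sublayer equals $\Sigma_\kappa+o(1)$. Differentiating $Z$ and using (9), we obtain

$$
\dot Z=\nabla P_L(Z)+o(\|Z\|^{k-1})+O(\varrho^k),\qquad
\dot\varrho\le C(\|Z\|^{k-1}+\varrho^k). \tag{10}
$$

By Grönwall's inequality, $\epsilon^{-1}Z(\epsilon^{2-k}t)$ converges to $J(t)$ uniformly on compact subintervals of $[0,\tau_{L,N})$, and $\varrho=O(\epsilon)$ there. Since $w(0)^{\mathsf T}E(0)=0$, all outputs are $O(\epsilon)$ on such intervals. This proves the lower bound in part 1, including the case $\tau_{L,N}=\infty$.

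**Step 3: growth beyond the initial scale.** Put $r=\|Z\|$ and $\widehat Z=Z/r$. If $\varrho\le C'r$ and $r\le\epsilon^b$, then (10) and homogeneity give

$$
\dot r=r^{k-1}\big(kP_L(\widehat Z)+o(1)\big),\qquad
\frac d{dt}P_L(\widehat Z)=r^{k-2}\big(\|\nabla_{\rm sph}P_L(\widehat Z)\|^2+o(1)\big). \tag{11}
$$

Let $c>0$ be a regular value of $P_L$ on the unit sphere. The spherical gradient is bounded below on that level set. Thus, once $P_L(\widehat Z)>c$, it cannot fall below $c$, and

$$
\dot r\ge \tfrac12kc\,r^{k-1}. \tag{12}
$$

Comparing (12) with the bound on $\dot\varrho$ shows that $\varrho\le C'r$ propagates if $C'$ is large enough. So (11) and (12) hold until $r=\epsilon^b$. Throughout this phase, $F\asymp r^k$ by (9), and all outputs are $o(1)$.

**Step 4: order $k\ge3$.** Suppose that $\tau_{L,N}<\infty$. Then $P_L(J)$ becomes positive, and $P_L(J/\|J\|)$ is nondecreasing along (7). By Sard's theorem, we can fix a regular value $c>0$ below it at all sufficiently late times.

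Begin Step 3 at such a time, with $\|J\|=R$ large, and take $b=1/(4k)$. By (12), the radius reaches $\epsilon^b$ after an additional time at most $C(R\epsilon)^{2-k}$, where $C$ does not depend on $R$. At that point $F\ge c'\epsilon^{1/4}$.

The readout completes the escape. Since $F$ is linear in $w$,

$$
\frac d{dt}|w|^2=2F,\qquad \dot F\ge|\nabla_wF|^2\ge\frac{F^2}{|w|^2}.
$$

It follows that $F/|w|$ is nondecreasing, so $\dot F\ge c''\epsilon^{1/2}$ from then on. The margin reaches one within time $O(\epsilon^{-1/2})=o(\epsilon^{2-k})$. The parameters cannot diverge earlier, by the analogue of (8) for (1).

Let $K\to\infty$ and then $R\to\infty$. This proves the limit for $T_L$. Some example reaches margin one after the end of Step 3 and no later than $T_L$, which proves the other assertion.

**Step 5: order two.** Here (7) is linear. Its initial law has a density, so almost surely $P_L(J/\|J\|)\to\sigma/2$. Apply Step 3 with $b<u/2$ and with $c$ arbitrarily close to $\sigma/2$. Then $\dot r/r$ is arbitrarily close to $\sigma$, and $F\asymp r^2$. The margin reaches $\epsilon^u$ when $r\asymp\epsilon^{u/2}$, which gives part 2. ∎

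## B Large residual width and the diagram expansion

Constants in this appendix may depend on $L$ and on the task, but not on $N$.

### B.1 Dimension-free estimates

Let $\|J\|_{\rm op}$ be the largest operator norm of the multilinear maps that make up $J$.

Let $W\subset\mathbb R^N$ contain the columns of $E(0)$ and $w(0)$. Restrict a jet by taking its arguments in $W^S$ and projecting its values onto $W^S$. The restricted jet of $(U,V)$ is the jet of $(U|_W,\Pi_WV)$ in a network with residual space $W$. Both parts of this smaller unit are again standard Gaussian.

Restriction therefore carries $\Sigma_\kappa$ to its counterpart at width $\dim W$. Consequently it is a contraction, and every restricted jet has a lift of the same norm. When $\dim W$ is bounded, the Euclidean and operator norms of restricted jets are equivalent, uniformly in $N$ and $W$.

Evaluating a jet on given vectors involves only a subspace of bounded dimension. Hence $\|J\|_{\rm op}\le C\|J\|$. Each term of $P_L$ is bounded by a constant times the product of the operator norms of its arguments. By duality,

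$$
\nabla P_L\text{ is a polynomial map, bounded from }\|\cdot\|_{\rm op}\text{ to }\|\cdot\|. \tag{13}
$$

The same bound holds for its multilinear terms and their complexifications.

The covariance of $J(0)$ is at most $N^{-1}I$. Each evaluation on unit vectors is therefore Gaussian with variance at most $C/N$. A union bound over nets of size $\exp(CN)$ shows that $\|J(0)\|_{\rm op}$ has bounded moments of every order. It is also at most a fixed constant with probability tending to one.

**Lemma B.1.** *On this last event, there is a constant $C_0$ such that, for $k\ge3$ and whenever $\mu_{L,N}(t)>0$, the ratio $\mu_{L,N}/(s+C_0)^k$ is nondecreasing from time $t$ onward, and*

$$
\tau_{L,N}-t\le\frac{(s(t)+C_0)^2}{k(k-2)\,\mu_{L,N}(t)}. \tag{14}
$$

*Proof.* Euler's identity gives

$$
kP_L(J)=dP_L(J)[J-J(0)]+dP_L(J)[J(0)].
$$

The functional $dP_L(J)$ depends only on restrictions to a subspace $W$ of bounded dimension. This subspace is spanned by the endpoints and by the columns of the forward values and backward derivatives in the labeled circuits.

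We may therefore replace $J(0)$ in the last term by a lift of its restriction, whose norm is at most $C_0$. It follows that

$$
\frac{d\mu_{L,N}}{ds}=\|\nabla P_L\|\ge\frac{k\,\mu_{L,N}}{s+C_0}.
$$

This proves monotonicity. Integrating $dt=ds/\|\nabla P_L\|$ with the resulting lower bound proves (14). ∎

### B.2 Taylor coefficients

**Lemma B.2.** *There are coefficients $c(\Gamma)$, independent of $L$, such that for every $n$,*

$$
\mu_{L,N}^{(n)}(0)\longrightarrow\sum_{\Gamma\in\mathcal D_n}c(\Gamma)\,\omega_\Gamma(L)\qquad\text{in }L^2.
$$

*The limit is zero for $n=0$.*

*Proof.* We have $\mu_{L,N}^{(n)}(0)=(\nabla P_L\cdot\nabla)^nP_L$, evaluated at $J(0)$. By (13), this polynomial has gradient bounded by a polynomial in $\|J(0)\|_{\rm op}$. The Gaussian Poincaré inequality bounds its variance by $C_n/N$. The same argument applies to every Taylor coefficient of $\langle\xi,J(t)\rangle$ for a fixed unit vector $\xi$.

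It remains to compute the mean. Each application of $\nabla P_L\cdot\nabla$ adds a circuit and pairs one of its nodes with a free node of an earlier circuit. The pair contributes $L\delta_{\ell\ell'}\Sigma_\kappa$. Wick's formula pairs the remaining nodes, and each of these pairs contributes $L\delta_{\ell\ell'}\Sigma^0_\kappa/N$.

There are $k(n+1)/2$ pairs in total. The powers of $L$ and the sum over labels therefore give

$$
L^{-k(n+1)}\,L^{k(n+1)/2}\,\#\{\text{valid labelings of the pairs}\}=\omega_\Gamma(L).
$$

Thus

$$
\mathbb E\,\mu_{L,N}^{(n)}(0)=\sum_{\Gamma\in\mathcal D_n}c_N(\Gamma)\,\omega_\Gamma(L), \tag{15}
$$

where $c_N(\Gamma)$ does not depend on $L$.

Each term of $c_N(\Gamma)$ is bounded in $N$. Indeed, assign an independent Gaussian jet to each Wick pair. The gradient contractions form a tree on the circuits, so (13) bounds the term by moments of the operator norms of these jets.

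Each term is also a power of $1/N$ times a polynomial in $N$. To see this, represent each $\Sigma^0_\kappa$ by a Gaussian unit, and each $\Sigma_\kappa$ by a Gaussian unit differentiated in an independent Gaussian direction. Split the weight vectors into their components in the endpoint span and in its orthogonal complement. Circuit correlations are polynomials in the inner products of the orthogonal components, and Gaussian expectations of such polynomials are polynomials in $N$.

These two facts imply that $c_N(\Gamma)$ converges. Finally, reflection in the direction $w(0)$ preserves the initial law and reverses the sign of $P_L$. The mean at $n=0$ therefore vanishes. ∎

### B.3 Proof of Theoretical Result 1

By Proposition A, it suffices to prove that $\tau_{L,N}\to\tau_L$ in probability. Pass to a subsequence along which, almost surely, all Taylor coefficients converge and $\|J(0)\|_{\rm op}$ is eventually bounded by a fixed constant.

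By (13), the flow extends holomorphically to a disc around any time at which $\|J\|_{\rm op}\le R$. The radius of this disc, and a bound for $\mu_{L,N}$ on it, depend only on $R$. In particular, (2) has a positive radius of convergence.

Set $\mu_{L,N}=\infty$ after its lifespan, and define

$$
t_*=\sup\{t:\limsup_N\mu_{L,N}(t)<\infty\}>0.
$$

For $t<t_*$, (8) bounds $\|J\|_{\rm op}$ on $[0,t]$. The functions $\mu_{L,N}$ are then uniformly bounded on a fixed complex neighborhood of that interval. By Vitali's theorem, they converge there to the analytic continuation of $\mu_L$. Hence $\tau_L\ge t_*$ and $\liminf_N\tau_{L,N}\ge t_*$.

If $t_*<\infty$, then $\mu_L(t)\to\infty$ as $t\uparrow t_*$. Otherwise the uniform discs would extend the bound past $t_*$. Therefore $\tau_L=t_*$ in all cases. If $\mu_L\equiv0$, then $t_*=\infty$ and we are done.

Otherwise $\mu_L$ is nondecreasing, starts at zero, and is positive at some $t_1<t_*$. Lemma B.1 at $t_1$ shows that $t_*<\infty$. It also gives $\mu_{L,N}\ge c(s+C_0)^k$ after $t_1$, uniformly for large $N$. Substituting this into (14) gives, for $t_1\le t<t_*$,

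$$
\limsup_N\tau_{L,N}\le t+C\mu_L(t)^{2/k-1}.
$$

Letting $t\uparrow t_*$ completes the proof. ∎

For parallel stages, only the definition of a valid labeling changes.

## C Comparison under splitting

**Proof of Theoretical Result 2.** Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive endpoint of its disc. Thus $\tau_L$ is the radius of convergence.

Write $L'=qL$, and map a fine label $\ell'$ to the coarse label $\lceil\ell'/q\rceil$. Uniform fine labels give uniform coarse labels.

A weak inequality between fine labels implies the same inequality between coarse labels. If all edges are weak, we therefore have $\omega_\Gamma(L')\le\omega_\Gamma(L)$. A strict inequality between coarse labels implies the same inequality between fine labels. If all edges are strict, we have $\omega_\Gamma(L)\le\omega_\Gamma(L')$. Comparing radii proves both claims. ∎

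**Proof of Theoretical Result 3.** Order the units compatibly with both groupings. Unit $a$ reads

$$
Ex+\frac1K\sum_{b<a}\chi_{ab}\,(\text{output of unit }b),
$$

where $\chi_{ab}=1$ if $b$ lies in an earlier stage and $\chi_{ab}=0$ otherwise. Under the hypotheses, $F$ is a polynomial with nonnegative coefficients in the weights and the $\chi_{ab}$.

Differentiation and substitution preserve this property. The margin after any fixed number of steps is therefore such a polynomial in the initial weights and the $\chi_{ab}$. All Gaussian monomial moments are nonnegative, so its expectation is nondecreasing in each $\chi_{ab}$. Splitting parallel stages only changes some of these indicators from zero to one. ∎

## D The window network

### D.1 Common calculations

A head is linear, so a head node in an active circuit has at most one child. Expand its window sum. In each resulting term, every head reads one earlier position, at most $m$ places away.

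Such a term depends on the input only at the positions of its MLP nodes and at the positions read by its leaf heads. Every position other than $S$ that occurs in the term is read by some head.

The jet of a head is determined by the matrix $VU$. The head variables in (7) can therefore be taken to be matrices $A_\ell\in\mathbb R^{N\times N}$. In their entries,

$$
\Sigma^0_{\mathrm A}=I,\qquad \Sigma_{\mathrm A}=2I.
$$

For scalar tokens, write $e=E(0)$. By rotational invariance, we take $e$ and $w=w(0)$ to be coordinate vectors.

We use the following case of Finner's (1992) inequality. If independent random variables each occur in exactly two of the functions $f_1,\dots,f_r$, then

$$
\mathbb E\prod_i|f_i|\le\prod_i(\mathbb Ef_i^2)^{1/2}. \tag{16}
$$

### D.2 Proof of Theoretical Result 4(a)

**The minimal circuit.** A term correlated with $y$ must depend on all $m+1$ tokens. It needs at least $m$ heads to reach the earlier tokens, and an MLP root to depend on $x_S$. If it has only $m+1$ nodes, there is no other MLP node, so all its heads must be leaves. The only candidate is therefore the star with $m$ heads feeding one MLP unit.

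Let $g(z)=\frac12(\phi^{(m)}(z)-\phi^{(m)}(-z))$, which is not identically zero. Since

$$
\big\langle x_{S-1}\cdots x_{S-m}\,(x_{S-1}+\dots+x_{S-m})^m\big\rangle=m!,
$$

the star is active, and

$$
P_L=\frac1L\sum_\ell R_\ell(X_\ell),\qquad X_\ell=\frac1L\sum_{i\le\ell}A_ie.
$$

Here $R_\ell$ is a form of degree $m$ that depends linearly on $J_{\mathrm M\ell}$. A single unit gives the form

$$
X\mapsto(w^{\mathsf T}V)\,G(U,X),\qquad G(U,X)=g(Ue)(UX)^m.
$$

The operators $\Sigma^0_{\mathrm M}$ and $\Sigma_{\mathrm M}$ induce the kernels

$$
\mathsf K^0(X,X')=\mathbb E[G(U,X)G(U,X')],\qquad
\mathsf K(X,X')=\mathsf K^0(X,X')+\mathbb E[\nabla_UG(U,X)\cdot\nabla_UG(U,X')].
$$

**The component along $e$ is negligible.** Let $O$ be reflection in the direction $e$. Since $g$ is odd, $G(UO,OX)=-G(U,X)$, so both kernels are invariant under $O$. The transformation

$$
(A_\ell e,\,R_\ell)\mapsto(OA_\ell e,\,R_\ell\circ O)
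$$

therefore preserves the dynamics of these variables and their initial law. It reverses the sign of $a_\ell(t)=e^{\mathsf T}A_\ell(t)e$.

Every Taylor coefficient of $a_\ell$ thus has mean zero. By the proof of Lemma B.2, its variance is $O(1/N)$, so it tends to zero.

Let $\Pi$ be the orthogonal projection on jets that deletes the entries $e^{\mathsf T}A_\ell e$. Then $\Pi J$ solves

$$
\frac d{dt}\Pi J=\Pi\,\nabla P_L(\Pi J+a),
$$

where $a=J-\Pi J$. Induction on the Taylor coefficients, using (13), shows that $P_L$ and $P_L\circ\Pi$ have the same limiting series $\mu_L$.

**Positivity.** In the projected model, the forms $R_\ell$ are evaluated only on $e^\perp$. Put $Q_j(X,X')=\mathbb E[(UX)^j(UX')^j]$, and let $z$ be standard Gaussian. For $X,X'\perp e$,

$$
\mathsf K^0=\mathbb E[g(z)^2]\,Q_m,\qquad
\mathsf K=\mathbb E[g(z)^2+g'(z)^2]\,Q_m+m^2\,\mathbb E[g(z)^2]\,(X\cdot X')\,Q_{m-1}.
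$$

These polynomials have nonnegative coefficients. The projected objective also has nonnegative coefficients as a polynomial in the entries of $A_\ell$ and the monomial coefficients of $R_\ell$.

Every contraction in the expansion (15) of the projected model is therefore nonnegative, and the task is cooperative. Moreover, $|X_1|\to1$ when $L=1$, so

$$
\mu_1'(0)\ge\mathbb E[g(z)^2]\,(2m-1)!!>0.
$$

Hence $\tau_1<\infty$.

**Counting placements.** Put $\omega=L^{-1}\sum_\ell(\ell/L)^m$. A diagram with $n+1$ stars has $(n+1)/2$ root labels and $m(n+1)/2$ head labels. All its edges are weak, so $\omega_\Gamma(1)=1$.

Suppose that a star has $b$ pairs of its own leaves matched together. Integrating out their labels turns its validity indicator into

$$
(\ell/L)^b\prod_{i=1}^{m-2b}\mathbf 1\{\ell_i\le\ell\},
$$

where $\ell$ is the root label. The second moment of this function is $\omega$. Each remaining label occurs in exactly two stars, so (16) gives

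$$
\omega_\Gamma(L)\le\omega^{(n+1)/2}.
$$

For a lower bound, fix a stage $\ell$. Require every root label to be at least $\ell$ and every head label to be at most $\ell$. This gives

$$
\omega_\Gamma(L)\ge\Big[\frac{L-\ell+1}{L}\Big(\frac\ell L\Big)^m\Big]^{(n+1)/2}.
$$

The bracket equals $1/L$ at $\ell=L$. At $\ell=\lceil Lm/(m+1)\rceil$, it is at least $1/(3(m+1))$. Comparing radii of convergence proves (4). The simpler lower bound stated after the result follows from $\omega\le1/L+1/(m+1)$. ∎

### D.3 Proof of Theoretical Result 4(b)

Consider circuits with at most two nodes. Except for a head feeding an MLP unit, each produces a sum of functions of single tokens. The zero row and column sums make all such functions orthogonal to $y$.

The remaining circuit is active at the initial endpoints. Choose $Y(i,j)\ne0$ and numbers $z_0,z_1$ with $\phi'(z_0)\ne\phi'(z_1)$. Let the head read the indicator of token $i$ and write in the direction $w$. Let the MLP unit write in the direction $w$ and satisfy $Uw=1$, with preactivation $z_1$ on token $j$ and $z_0$ on every other token. The correlation is

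$$
\big(\phi'(z_1)-\phi'(z_0)\big)\,Y(i,j)/d^2\ne0.
$$

Consequently $k=2$, and

$$
P_L=L^{-2}\sum_{i\le\ell}B(J_{\mathrm M\ell},J_{\mathrm Ai})
$$

for a nonzero bilinear form $B$ independent of $L$.

The largest eigenvalue of its Hessian is $\|B\|\,\|H_L\|/L$, where $H_L$ is the lower-triangular matrix of ones, including the diagonal. The matrix $(H_L^{\mathsf T}H_L)^{-1}$ is the discrete Laplacian with one fixed and one free end. Its smallest eigenvalue is $4\sin^2\frac\pi{4L+2}$. The Hessian eigenvalue is therefore

$$
\sigma_L=\frac{\|B\|}{2L\sin\frac{\pi}{4L+2}},\qquad\sigma_1=\|B\|.
$$

Part 2 of Proposition A gives (5). ∎

### D.4 Proof of Theoretical Result 5

Reaching $x_{S-km}$ requires a path containing at least $k$ heads. The unique minimal circuit is therefore a chain of $k$ heads, and

$$
P_L=L^{-k}\sum_{\ell_1<\dots<\ell_k}w^{\mathsf T}A_{\ell_k}\cdots A_{\ell_1}e.
$$

This polynomial and both covariance operators have nonnegative coefficients, so the task is cooperative. All its edges are strict, which gives monotonicity under splitting. If $L<k$, then $P_L=0$ and $\tau_L=\infty$. Assume now that $L\ge k$, and put $\omega=\binom LkL^{-k}$.

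**Lower bound.** If a diagram matches two nodes of the same chain, its probability is zero. Otherwise (16) gives $\omega_\Gamma(L)\le\omega^{(n+1)/2}$. Hence

$$
\tau_L\ge\omega^{-1/2}\,\bar\tau,
$$

where $\bar\tau$ is the radius of the series obtained by replacing every $\omega_\Gamma$ by one.

By the calculation in Lemma B.2, that series belongs to the one-matrix flow with objective $w^{\mathsf T}A^ke$:

$$
\dot A=2\sum_{j=0}^{k-1}(A^{\mathsf T})^{k-1-j}w\,(A^je)^{\mathsf T},
$$

where $A(0)$ has independent $\mathcal N(0,1/N)$ entries. Bai & Yin (1986) proved that $\limsup_N\|A(0)^j\|_{\rm op}\le j+1$ almost surely for each fixed $j$.

Suppose that $\|A-A(0)\|_{\rm F}\le1/(2k^2)$. Expanding a power in the perturbation gives, for $j<k$ and large $N$,

$$
\|A^j\|_{\rm op}\le(k+o(1))\Big(1+\frac{k+o(1)}{2k^2}\Big)^{k}\le2k.
$$

Within this ball, $\|\dot A\|_{\rm F}\le8k^3$. The flow therefore stays in the ball until time $1/(16k^5)$. The Vitali argument of Appendix B.3 and Pringsheim's theorem give $\bar\tau\ge1/(16k^5)$.

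**Upper bound.** We have

$$
\|\nabla P_L\|^2=2L\sum_\ell\|\partial P_L/\partial A_\ell\|_{\rm F}^2.
$$

All cross terms have nonnegative expectation. There are $k\binom Lk$ diagonal terms, each with expectation $2L\cdot L^{-2k}L^{k-1}$. Thus $\mu_L'(0)\ge2k\omega$. Cooperativity gives $\mu_L(t)\ge2k\omega t$ for $t<\tau_L$.

The constant in Lemma B.1 can be made explicit. The differential of $P_L$ depends on a perturbation of $A_\ell$ only through its action on $k$ incoming vectors. Replace $A_\ell(0)$ by $A_\ell(0)\Pi_\ell$, where $\Pi_\ell$ projects onto their span. The Euclidean norm of a head matrix is $\|\cdot\|_{\rm F}/\sqrt2$, and $\|A_\ell(0)\|_{\rm op}\to2\sqrt L$. We may therefore take $C_0^2=3kL$.

Set $t=\sqrt{L/\omega}$. If $\tau_L\le t$, the required bound holds. Otherwise (8), (14) and $k(k-2)\ge3$ give

$$
\tau_L\le t+\frac23\Big(t+\frac{C_0^2}{\mu_L(t)}\Big)
\le t+\frac23\Big(t+\frac{3L}{2\omega t}\Big)=\frac83\,t.
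$$

This proves (6).

Finally, $\omega=k^{-k}$ at $L=k$, and $\omega\ge1/(2\,k!)$ at $L=k^2$. For every $L$, we have $\omega\le1/k!$. Substituting these bounds into (6), and using $k!\le k^{k+1/2}\exp(1-k)$, gives the two stated ratios. ∎
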